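\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\avg}{\mathsf{avg}}
\newcommand{\prty}{\mathsf{par}}
\newcommand{\best}{\mathsf{best}}
\newcommand{\LTL}{\textsf{LTL}}
\newcommand{\FSNE}{\ensuremath{\mathsf{FSNE}^{\epsilon}}}
\newcommand{\Lex}{\ensuremath{\mathsf{Lex}(\mathsf{LTL},\mathsf{mp})}}
\newcommand{\twoexp}{\textnormal{2\textsc{ExpTime}}}

\title{Finite-State Strict $\epsilon$ Nash Equilibria for LTL and\\
Mean-Payoff Objectives: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

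\begin{abstract}
Consider a concurrent game in which every agent wants first to satisfy a formula of Linear Temporal Logic (\LTL) and second to maximise a mean payoff. Gutierrez, Murano, Perelli, Rubin, Steeples and Wooldridge showed that it is \twoexp-complete to decide whether such a game has a finite-state strict $\epsilon$ Nash equilibrium, where deviations may use infinite memory. We give a short proof that uses no theorem about mean-payoff games or mean-payoff parity games. The upper bound covers every rational $\epsilon\ge 0$ and an additional \LTL\ constraint on the outcome. It relies only on deterministic automata for \LTL, ordinary parity games and linear programming. The lower bound holds for two agents and every fixed rational $\epsilon>0$. It also holds for $\epsilon=0$ if only deviations that change the execution are counted.
\end{abstract}

\section{Introduction}

An agent in a reactive system usually has both a task to complete and a reason to complete it cheaply. Gutierrez et al.~\cite{GMPRSW21} model this by giving each agent an \LTL\ goal and a mean payoff, compared in that order. They ask whether the agents have finite-state strategies that form a strict $\epsilon$ Nash equilibrium, possibly with an outcome that satisfies a further \LTL\ formula. Their main theorem says that this question is \twoexp-complete.

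As usual in infinite games, an equilibrium consists of an agreed path and a punishment for each agent who leaves it. The proof in~\cite{GMPRSW21} uses substantial machinery for both. For the punishments, it computes the values of zero-sum games in which optimal play can need infinite memory. This takes the determinacy theorem and the recursive algorithm for mean-payoff parity games~\cite{CHJ05}, a second version of those results with $\limsup$ in place of $\liminf$, and an approximation theorem to return to finite memory~\cite{BCHJ09}. For the path, it adapts the recursive multicycle decomposition of Kosaraju and Sullivan~\cite{KS88}. The constraint on the outcome then needs a separate reduction with two new agents.

\paragraph{Contributions}
We prove the theorem without any of these tools. Two observations make this possible.

First, punishments are finite-state, so each one is a finite graph and can be judged by its cycles. Call a cycle \emph{good} if its largest priority is even and its weight is positive. The only two-player question that we need to answer is whether a player has a finite-state strategy all of whose cycles are good. We ask it about the punishers when the deviator's goal fails on the agreed path, and about the deviator when the goal holds. Three short implications (Proposition~\ref{prop:cycles}) show that this question is an ordinary parity game. The same implications supply the finite-state strategies and show that only finitely many payoff thresholds matter.

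Second, the inequalities that the agreed path must satisfy are strict. A cycle that satisfies them still does so if it is repeated many times and followed by a tour of its whole strongly connected component. One linear program per component is therefore enough.

The devices used inside these arguments have earlier sources, notably edge induction~\cite{GZ05,Kop06,CD12,LR18} and a counter with resets~\cite{AFGLO21}. What is new is that together they replace the theory of mean-payoff parity games in this proof. We give the arguments in full.

The paper is organised as follows.
\begin{itemize}
\item Section~\ref{sec:games} defines the problems and lists the four standard results that we use.
\item Section~\ref{sec:main} proves the upper and lower bounds.
\item Section~\ref{sec:related} compares the proof with earlier work.
\item Section~\ref{sec:conclusion} comments on its scope.
\end{itemize}

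\section{Game Structures}\label{sec:games}

We use the model of~\cite{GMPRSW21} and the usual syntax and semantics of \LTL.

\paragraph{Arenas and Lexicographic Games}
An \emph{arena} consists of finite non-empty sets $\Ag$ of agents, $\Act$ of actions and $\St$ of states, an initial state $\iota$, and a transition function $\tau:\St\times\Act^{\Ag}\to\St$. Elements of $\Act^{\Ag}$ are \emph{decisions}. A \emph{\Lex\ game} adds a labelling $\lambda$ of the states by sets of atoms and, for each agent $a$, a weight function $\kappa_a:\St\to\mathbb Z$ and an \LTL\ goal $\gamma_a$.

\paragraph{Executions and Payoffs}
An \emph{execution} is a sequence $\pi=s_0\delta_0s_1\delta_1\cdots$ with $s_0=\iota$ and $s_{j+1}=\tau(s_j,\delta_j)$. It satisfies a formula if $\lambda(s_0)\lambda(s_1)\cdots$ does. The payoff of agent $a$ is
\[
\pay_a(\pi)=\Bigl(b,\ \liminf_{m\to\infty}\frac1m\sum_{j<m}\kappa_a(s_j)\Bigr),
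\]
where $b=\top$ if $\pi$ satisfies $\gamma_a$ and $b=\bot$ otherwise. Payoffs are ordered lexicographically by $\prec$, with $\bot$ below $\top$. We write $(b,t)+\epsilon$ for $(b,t+\epsilon)$.

\paragraph{Strategies}
A \emph{strategy} maps each finite sequence of decisions, or \emph{history}, to an action. It is \emph{finite-state} if a finite automaton with output computes it. A profile $\vec\sigma$, with one strategy per agent, determines an execution $\pi_{\vec\sigma}$, its \emph{outcome}.

\paragraph{Strict $\epsilon$ Nash Equilibria}
Let $\epsilon\ge0$. A profile $\vec\sigma$ of finite-state strategies belongs to $\FSNE(G)$ if
\begin{equation}\label{eq:ne}
\pay_a(\pi')\prec\pay_a(\pi_{\vec\sigma})+\epsilon
\end{equation}
for every agent $a$ and every execution $\pi'\ne\pi_{\vec\sigma}$ obtained by replacing the strategy of $a$ alone. The replacement is arbitrary and need not be finite-state.

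\begin{remark}\label{rem:zero}
Read literally, the definition in~\cite{GMPRSW21} also requires~\eqref{eq:ne} when $a$ switches to a different strategy with the same outcome. This makes no difference if $\epsilon>0$, since~\eqref{eq:ne} then holds for $\pi'=\pi_{\vec\sigma}$. It makes none if $|\Act|=1$ either, since there is then only one strategy. If $\epsilon=0$ and $|\Act|\ge2$, the literal definition admits no equilibrium, because a strategy can be altered on a history that never occurs. Our upper bound therefore holds under both readings for all $\epsilon\ge0$, and our lower bound holds under both for $\epsilon>0$. The hardness proof in~\cite{GMPRSW21} also assumes $\epsilon>0$.
\end{remark}

\paragraph{Decision Problems}
The \emph{\FSNE-existence} problem takes a game $G$, a rational $\epsilon\ge0$ and an \LTL\ formula $\Phi$. It asks whether some profile in $\FSNE(G)$ has an outcome that satisfies $\Phi$. The \emph{\FSNE-emptiness} problem is the case $\Phi=\mathsf{true}$. Transition functions are given as tables, and numbers are written in binary.

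\paragraph{Standard Results}
A sequence of priorities satisfies the \emph{parity condition} if the largest priority that occurs infinitely often is even. We use the following results without proof, the last one only for the lower bound.
\begin{enumerate}
\item[(F1)] From an \LTL\ formula $\varphi$ one can construct, in time $2^{2^{O(|\varphi|)}}$, a deterministic parity automaton that accepts exactly the models of $\varphi$. It has $2^{2^{O(|\varphi|)}}$ states, and its priorities are natural numbers bounded by $2^{O(|\varphi|)}$~\cite{VW94,Pit07}.
\item[(F2)] In a turn-based parity game with $m$ edges and priorities in $\{0,\dots,d\}$, $d\ge1$, the winner has a positional winning strategy and can be determined in time $m^{O(d)}$~\cite{Zie98,Jur00}. Priorities may be placed on edges, as one sees by subdividing them.
\item[(F3)] Feasibility of a system of linear equations and non-strict inequalities with rational coefficients is decidable in polynomial time, and a feasible system has a rational solution~\cite{Sch86}.
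\item[(F4)] Given a finite turn-based two-player game graph with labelled vertices, a start vertex and an \LTL\ formula $\varphi$, it is \twoexp-hard to decide whether the first player can force $\varphi$~\cite{Ros92,ALM03}.
\end{enumerate}

\section{Both Equilibrium Problems are \twoexp-complete}\label{sec:main}

Most of this section is devoted to the upper bound. The lower bound is Theorem~\ref{thm:lower}.

\begin{theorem}\label{thm:upper}
Given a \Lex\ game $G$, a rational $\epsilon\ge0$ and an \LTL\ formula $\Phi$, one can decide in \twoexp\ whether some $\vec\sigma\in\FSNE(G)$ has an outcome that satisfies $\Phi$.
\end{theorem}

The proof has four steps. Section~\ref{sec:parity} replaces all formulae by priorities. Section~\ref{sec:cycles} solves the two-player question about good cycles. Section~\ref{sec:punish} describes equilibrium outcomes by punishment regions, and computes these regions by asking that question. Section~\ref{sec:lp} gives the linear program that finds the outcome. The algorithm is assembled in Section~\ref{sec:together}.

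\subsection{From \LTL\ Formulae to Priorities}\label{sec:parity}

Let $\Ag=\{1,\dots,k\}$ and put $\gamma_0=\Phi$. For $0\le i\le k$, take the automaton for $\gamma_i$ given by (F1), with transition function $\Delta_i$. Replace the arena by its product with these automata, in which a decision $\delta$ leads from $(s,q_0,\dots,q_k)$ to
\[
\bigl(\tau(s,\delta),\ \Delta_0(q_0,\lambda(s)),\dots,\Delta_k(q_k,\lambda(s))\bigr).
\]
The state $(s,q_0,\dots,q_k)$ keeps the weights of $s$, and its priority $\rho_i$ is that of $q_i$. Strategies read only decisions, so the strategies, payoffs and equilibria are unchanged.

From now on $\St$, $\iota$ and $\tau$ refer to the product. An execution satisfies $\gamma_i$ exactly when its $\rho_i$-priorities satisfy the parity condition. We use this to define $\pay_a$ on paths from any state. Deleting a finite prefix of a path does not change its payoff.

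\subsection{Two-Player Games and Good Cycles}\label{sec:cycles}

\paragraph{Cycles}
Graphs are finite and directed, and may have parallel edges. In this subsection each edge has one priority and one rational weight. These give each infinite path a payoff as above.

A \emph{cycle} is a non-empty closed path. It may repeat vertices, and is \emph{simple} if it does not. A cycle $C$ is \emph{even} or \emph{odd} according to its largest priority, and we set $\prty(C)=\top$ or $\bot$ accordingly. Its average weight is $\avg(C)$. It is \emph{positive} if $\avg(C)>0$, and \emph{good} if it is even and positive. Cutting out simple cycles one at a time shows the following.
\begin{enumerate}
\item[$(*)$] In a graph with $n$ vertices, the edges of a finite path split into simple cycles and fewer than $n$ remaining edges. If the path is a cycle, no edges remain.
\end{enumerate}
The edges that an infinite path uses infinitely often are exactly the edges of some cycle, which we call a \emph{limit cycle} of the path. A \emph{pair} $(D,C)$ consists of a cycle $D$ and a simple cycle $C$ whose edges all occur in $D$. We rotate them to start at the same vertex.

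\begin{lemma}\label{lem:graph}
Let $H$ be a rooted graph in which every vertex is reachable from the root and has an outgoing edge.
\begin{enumerate}
\item[(a)] $H$ has a good cycle if and only if it has a pair $(D,C)$ with $D$ even and $C$ positive.
\item[(b)] The payoffs of the infinite paths from the root have a maximum, $\best(H)$. It equals $(\prty(D),\avg(C))$ for some pair $(D,C)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A good cycle contains a positive simple cycle by $(*)$. Conversely, $DC^m$ is good for large $m$.

(b) The value $(\prty(D),\avg(C))$ of a pair is the payoff of a path that goes to $D$ and continues with $DCDC^2DC^3\cdots$. Conversely, take any infinite path and a limit cycle $D$ of it. Choose $C$ of largest average such that $(D,C)$ is a pair. By $(*)$, the first $m$ edges of the path weigh at most $m\cdot\avg(C)+O(1)$, so its payoff is at most the value of this pair. Since pairs take finitely many values, the largest of these values is the maximum.
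\end{proof}

\paragraph{Games and Strategy Graphs}
A \emph{two-player game} $K$ is a graph with a start vertex, in which every vertex has an outgoing edge and belongs to Eve or to Adam. The owner of the current vertex chooses the next edge.

We identify a finite-state strategy of a player with the reachable part $H$ of the product of $K$ with the strategy's memory. Thus $H$ is a finite rooted graph whose nodes and edges \emph{lie over} vertices and edges of $K$, respecting sources, targets, priorities and weights. The root lies over the start vertex. A node over a vertex of that player has one outgoing edge. A node over a vertex $v$ of the opponent has one outgoing edge over each edge leaving $v$. Every such graph describes a finite-state strategy, and its infinite paths from the root are the plays that the strategy allows. The strategy is \emph{positional} if $H$ is a subgraph of $K$.

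\paragraph{The Counter Game}
Suppose that $K$ has $n$ vertices, priorities in $\{0,\dots,d\}$ and integer weights in $[-U,U]$, where $U\ge1$. The parity game $\widehat K$ is played like $K$, with a counter $c\in\{0,\dots,nU\}$ and a register $r\in\{0,\dots,d\}$ added to each vertex. Both start at $0$. An edge of $K$ with weight $u$ and priority $p$ acts as follows.
\begin{itemize}
\item If $c+u\le nU$, then $(c,r)$ becomes $(\max(0,c+u),\max(r,p))$, and the move has priority $1$.
\item Otherwise the move is an \emph{overflow}. It has priority $\max(r,p)+2$, and $(c,r)$ becomes $(0,0)$.
\end{itemize}
Eve wins a play of $\widehat K$ if it satisfies the parity condition. This happens exactly when there are infinitely many overflows and the underlying play of $K$ satisfies the parity condition.

\begin{proposition}\label{prop:cycles}
For a two-player game $K$ with integer weights, the following are equivalent.
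\begin{enumerate}
\item[(i)] Eve has a finite-state strategy in $K$ all of whose cycles are good.
\item[(ii)] Eve wins the parity game $\widehat K$.
\item[(iii)] Every positional strategy of Adam in $K$ has a good cycle.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)$\Rightarrow$(ii). Let Eve use her strategy $H$ in $\widehat K$, and view a play as a path in $H$. Its limit cycles are even, so the play of $K$ satisfies the parity condition. Every simple cycle of $H$ weighs at least $1$, so by $(*)$ the weights of the prefixes tend to infinity. The counter is bounded, and is always at least the weight gathered since the latest overflow, or since the start if there has been none. Hence there are infinitely many overflows.

(ii)$\Rightarrow$(iii). Let Eve play a winning strategy of $\widehat K$ against a positional strategy of Adam in $K$. Let $D$ be a limit cycle of the resulting play of $K$. Then $D$ is even. Consider two consecutive overflows that occur once the play uses only edges of $D$. The counter is $0$ after the first. The stretch that runs from its last zero through the second overflow weighs more than $nU$. By $(*)$, this stretch contains a positive simple cycle $C$. So $(D,C)$ is a pair in Adam's strategy, and Lemma~\ref{lem:graph}(a) gives a good cycle.

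(iii)$\Rightarrow$(i). We use induction on the number of edges. If each vertex of Adam has only one outgoing edge, then (iii) gives a reachable good cycle. Eve walks to it and repeats it, remembering her position along the way. The cycles of this strategy are repetitions of the good cycle.

Otherwise, split the edges leaving some vertex $v$ of Adam into two non-empty sets $E_1$ and $E_2$. Let $K_j$ be $K$ with only the edges $E_j$ kept at $v$. A positional strategy of Adam in $K_j$ is also one in $K$. By induction, Eve therefore has a strategy $H_j$ in $K_j$ all of whose cycles are good. If no node of $H_2$ lies over $v$, then $H_2$ is a strategy in $K$ and we are done. So let $z$ be a node of $H_2$ over $v$.

Eve now runs both strategies, always keeping one of them waiting at $v$. The nodes of her strategy $H$ are the $(x_1,x_2)\in H_1\times H_2$ in which at least one component lies over $v$. Such a node lies over the vertex of the other component, which is $v$ if both lie over $v$. A component may move along any of its outgoing edges, provided that the other component lies over $v$. The root is $(\text{root of }H_1,\,z)$, and we keep only the nodes reachable from it.

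At a node over a vertex other than $v$, exactly one component can move, and it has the edges that a strategy in $K$ requires. At a node over $v$ both can move, which gives one edge over each element of $E_1\cup E_2$. So $H$ is a strategy in $K$. A cycle of $H$ returns both components to where they started. Its edges therefore split into a cycle of $H_1$ and a cycle of $H_2$, one of which may be absent. A maximum of even numbers is even and a sum of positive numbers is positive, so the cycle is good.
\end{proof}

We say that \emph{Eve wins $K$} if (i) holds. Rational weights are handled by clearing denominators. Condition (iii) and Lemma~\ref{lem:graph}(a) have the following consequence.
\begin{enumerate}
\item[$(**)$] Whether Eve wins $K$ depends on the weights only through the set of positive simple cycles of $K$.
\end{enumerate}

\subsection{From Equilibria to Paths}\label{sec:punish}

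For an agent $a$, let $K_a$ be the following game between $a$ and the \emph{coalition} $\Ag\setminus\{a\}$. At a state $s$, the coalition picks a joint action $\beta$ and moves to the vertex $(s,\beta)$. There $a$ has one edge for each action $\alpha$, leading to $\tau(s,(\beta,\alpha))$. Both edges carry the priority $\rho_a(s)$ and the weight $\kappa_a(s)$. Repeating every priority and weight twice does not change a payoff, so plays of $K_a$ have the payoff $\pay_a$.

Finite-state strategies of the coalition in $K_a$ correspond to tuples of finite-state strategies of its members. In one direction, take the product of the members' automata. In the other, let each member simulate the coalition's strategy and output its own component.

For $b\in\{\bot,\top\}$ and $t\in\mathbb Q$, define the \emph{punishment region}
\[
P_a(b,t)=\{s\in\St:\text{the coalition has a finite-state strategy $H$ from $s$ with }\best(H)\prec(b,t)\}.
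\]
By Lemma~\ref{lem:graph}(b), the condition on $H$ says exactly that every play it allows has payoff below $(b,t)$, however much memory $a$ uses. The region grows with $t$.

\begin{proposition}\label{prop:outcome}
An execution $\pi=s_0\delta_0s_1\delta_1\cdots$ is the outcome of a profile in $\FSNE(G)$ if and only if it is ultimately periodic and
\[
\tau(s_j,\delta')\in P_a(\pay_a(\pi)+\epsilon)
\]
for every $j$, every agent $a$ and every decision $\delta'$ that differs from $\delta_j$ exactly at $a$.
\end{proposition}

\begin{proof}
Let $\pi$ be the outcome of an equilibrium. The arena and the strategies are finite, so $\pi$ is ultimately periodic, and its mean payoffs are rational. Given $j$, $a$ and $\delta'$, start the coalition's automata in the states they reach on $\delta_0\cdots\delta_{j-1}\delta'$. Every play that they allow from $\tau(s_j,\delta')$ is a suffix of an execution other than $\pi$ that $a$ can bring about alone. By~\eqref{eq:ne}, its payoff is below $\pay_a(\pi)+\epsilon$.

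Conversely, let all agents follow $\pi$, which takes finite memory. Suppose that the first decision departing from $\pi$ does so at a single agent $a$ and leads to a state $s$. Then the other agents switch permanently to a fixed strategy witnessing $s\in P_a(\pay_a(\pi)+\epsilon)$. In all remaining situations an agent plays a fixed action. This profile is finite-state, has outcome $\pi$, and satisfies~\eqref{eq:ne}.
\end{proof}

It remains to compute the regions. Each $K_a$ has $N=|\St|(1+|\Act|^{k-1})$ vertices. Call a rational number an \emph{$N$-fraction} if it can be written with denominator at most $N$. The average of any simple cycle of $K_a$ is an $N$-fraction. Let $t^-$ be the largest $N$-fraction strictly below $t$, so that $t-1\le t^-<t$.

\begin{proposition}\label{prop:punish}
Let $t\in\mathbb Q$, and let $K_a$ start at the state $s$.
\begin{enumerate}
\item[(a)] $s\in P_a(\bot,t)$ if and only if the coalition, as Eve, wins $K_a$ with priorities $\rho_a+1$ and weights $t-\kappa_a$.
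\item[(b)] $s\in P_a(\top,t)$ if and only if $a$, as Eve, does not win $K_a$ with priorities $\rho_a$ and weights $\kappa_a-t^-$.
\end{enumerate}
Moreover, both regions depend on $t$ only through $t^-$.
\end{proposition}

\begin{proof}
In this proof, parities, averages and payoffs refer to $\rho_a$ and $\kappa_a$. The words ``good'' and ``positive'' refer to the modified priorities and weights.

(a) A strategy $H$ has $\best(H)\prec(\bot,t)$ exactly when all its cycles are odd and have average below $t$. Necessity holds because any cycle can be repeated forever, and sufficiency follows from Lemma~\ref{lem:graph}(b). This condition says that all cycles of $H$ are good.

(b) Suppose that $a$ does not win. By Proposition~\ref{prop:cycles}, the coalition has a positional strategy $H$ with no good cycle. By Lemma~\ref{lem:graph}(a), every pair $(D,C)$ of $H$ has $D$ odd or $\avg(C)\le t^-$. Hence $\best(H)\preceq(\top,t^-)\prec(\top,t)$.

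Conversely, let $H$ be a finite-state strategy of the coalition with $\best(H)\prec(\top,t)$. Choose a rational $t'$ with $t^-\le t'<t$ and $\best(H)\preceq(\top,t')$. Suppose that $a$ wins with weights $\kappa_a-t^-$. No $N$-fraction lies in $(t^-,t']$, so by $(**)$ agent $a$ also wins with weights $\kappa_a-t'$. Play the resulting strategy against $H$. Both strategies are finite, so the play ends by repeating a cycle of the strategy of $a$. That cycle is even and has average above $t'$, which contradicts $\best(H)\preceq(\top,t')$.

The final claim is immediate in case (b). In case (a), a simple cycle of $K_a$ is positive exactly when its average is at most $t^-$, so the claim follows from $(**)$.
\end{proof}

\subsection{Finding a Cycle with Several Positive Weights}\label{sec:lp}

\begin{lemma}\label{lem:lp}
Let $S$ be a strongly connected graph with at least one edge and with rational edge weights $u_1,\dots,u_k$. One can decide in polynomial time whether some cycle of $S$ is positive for every $u_a$. If there is such a cycle, then there is one that uses every edge of $S$.
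\end{lemma}

\begin{proof}
Consider the following system, with one variable $x_e$ for each edge $e$:
\[
x_e\ge1\quad\text{for all }e,\qquad
\sum_{e\text{ into }v}x_e=\sum_{e\text{ out of }v}x_e\quad\text{for all }v,\qquad
\sum_e u_a(e)\,x_e\ge1\quad\text{for all }a.
\]
Let $C$ be a cycle that is positive for every $u_a$, and let $D$ be a cycle through all edges. For large $m$, the edge counts of $DC^m$ solve the system. Conversely, if the system is feasible, a multiple of a rational solution is an integer solution. Take $x_e$ copies of each edge $e$. The resulting graph is strongly connected, and each vertex has equal in-degree and out-degree, so it has an Euler tour. This tour uses every edge of $S$ and is positive for every $u_a$. Now apply (F3).
\end{proof}

\subsection{Assembling the Algorithm}\label{sec:together}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $W$ bound the absolute values of the weights, and let $d\ge1$ bound the priorities. The algorithm tries all priorities $p_0,\dots,p_k\in\{0,\dots,d\}$ with $p_0$ even, and all $N$-fractions $f_1,\dots,f_k$ in $[\epsilon-W-1,\epsilon+W]$. For each choice it does the following.
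\begin{enumerate}
\item Put $b_a=\top$ if $p_a$ is even and $b_a=\bot$ otherwise. Compute $R_a=P_a(b_a,f_a+1/N^2)$ for each agent $a$, using Propositions~\ref{prop:punish} and~\ref{prop:cycles}.
\item Build a graph $\Gamma$ on $\St$. It has an edge labelled $\delta$ from $s$ to $\tau(s,\delta)$ if $\tau(s,\delta')\in R_a$ for every $a$ and every $\delta'$ that differs from $\delta$ exactly at $a$.
\item Accept if $\Gamma$ has a cycle reachable from $\iota$ on which the largest $\rho_i$-priority is $p_i$ for $0\le i\le k$, and the average of $\kappa_a+\epsilon-f_a$ is positive for every agent $a$.
\end{enumerate}
It rejects if no choice leads to acceptance.

To carry out step 3, restrict $\Gamma$ to the states reachable from $\iota$, and then delete every state $s$ with $\rho_i(s)>p_i$ for some $i$. A cycle of the required kind lies in a strongly connected component of what remains, and that component contains a state with $\rho_i=p_i$ for each $i$. Conversely, a cycle through all edges of such a component has the required largest priorities. It thus suffices to apply Lemma~\ref{lem:lp} to each such component that has an edge, giving an edge that leaves $s$ the weights $u_a=\kappa_a(s)+\epsilon-f_a$.

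\emph{Correctness.} Distinct $N$-fractions differ by at least $1/N^2$, so $(f_a+1/N^2)^-=f_a$. By Proposition~\ref{prop:punish}, $R_a=P_a(b_a,t)$ whenever $t^-=f_a$. Since the regions grow with $t$, we also have $R_a\subseteq P_a(b_a,t)$ for every rational $t>f_a$.

Suppose that the algorithm accepts. Let $\pi$ follow $\Gamma$ from $\iota$ to the cycle found and then repeat that cycle. As $p_0$ is even, $\pi$ satisfies $\Phi$. Also $\pay_a(\pi)+\epsilon=(b_a,t_a)$ with $t_a>f_a$, so $R_a\subseteq P_a(\pay_a(\pi)+\epsilon)$. By Proposition~\ref{prop:outcome}, $\pi$ is the outcome of an equilibrium.

Conversely, let $\pi$ be an equilibrium outcome that satisfies $\Phi$. It ends by repeating a cycle. Let $p_i$ be the largest $\rho_i$-priority on that cycle, write $\pay_a(\pi)+\epsilon=(b_a,t_a)$, and put $f_a=t_a^-$. This is one of the choices tried, and for it $R_a=P_a(\pay_a(\pi)+\epsilon)$. By Proposition~\ref{prop:outcome}, $\pi$ is a path in $\Gamma$. Its cycle passes the test in step 3.

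\emph{Running time.} Let $\ell$ be the length of the input. Then $k\le\ell$, the numbers $d$, $W$ and $\epsilon$ are at most $2^{O(\ell)}$, and $N\le2^{2^{O(\ell)}}$. There are at most $(d+1)^{k+1}(N^2(2W+2))^k$ choices. After clearing denominators, the weights in step 1 are bounded by $U=N^3(2W+\lceil\epsilon\rceil+2)$. Step 1 therefore solves $k|\St|$ parity games, each with $2^{2^{O(\ell)}}$ edges and priorities at most $d+3$. By (F2), each takes time
\[
\bigl(2^{2^{O(\ell)}}\bigr)^{O(d)}=2^{2^{O(\ell)}}.
\]
Steps 2 and 3 take time polynomial in $N$ and $\ell$. The total is doubly exponential in $\ell$.
\end{proof}

We finish with the lower bound. For $\epsilon=0$ it uses our convention that only deviations which change the execution are counted (Remark~\ref{rem:zero}).

\begin{theorem}\label{thm:lower}
For every fixed rational $\epsilon\ge0$, with equilibria defined as in Section~\ref{sec:games}, \FSNE-emptiness is \twoexp-hard for games with two agents. Hence so is \FSNE-existence.
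\end{theorem}

\begin{proof}
Take an instance of the problem in (F4), with vertex set $V$, start vertex $v_0$ and formula $\varphi$. Its two players become agents $1$ and $2$. Let $\Act=\{0,\dots,|V|\}$. At a vertex in $V$, the owner's action selects the successor through a fixed map from $\Act$ onto the successors. Add an initial state $\iota$ and two absorbing states $x_1$ and $x_2$. The transitions from $\iota$ are as follows.
\[
\begin{array}{l|cc}
 & \text{agent 2 plays }0 & \text{agent 2 plays non-zero}\\\hline
\text{agent 1 plays }0 & \iota & v_0\\
\text{agent 1 plays non-zero} & x_2 & x_1
\end{array}
\]
Fix an integer $L>\epsilon$. Let $\kappa_a$ equal $L$ at $\iota$ and at $x_a$, and $0$ elsewhere. Let $g$ be a new atom that holds exactly on $V$, and put
\[
\gamma_1=\mathsf{false},\qquad \gamma_2=\neg g\mathbin{\mathsf U}(g\wedge\neg\varphi).
\]
Thus $\gamma_2$ says that the execution enters $V$ and violates $\varphi$ from its point of entry. The construction takes polynomial time. We claim that an equilibrium exists exactly when the first player can force $\varphi$.

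If the first player can force $\varphi$, then by (F1) and (F2) a finite-state strategy does so. Let agent $1$ use it in $V$, and let all other actions be $0$. The outcome stays at $\iota$ and gives both agents $(\bot,L)$. A deviation that changes the execution gives the deviator $(\bot,0)$. So the profile is an equilibrium.

Conversely, take an equilibrium. Agent $1$ can obtain $(\bot,L)$ by adopting the strategy of agent $2$, since the execution then stays at $\iota$ or enters $x_1$. As $L>\epsilon$, the outcome cannot enter $V$ or $x_2$, where agent $1$ receives $(\bot,0)$. Nor can it enter $x_1$. There agent $2$ receives $(\bot,0)$, and could obtain $(\bot,L)$ by playing $0$ in the step that leaves $\iota$. So the outcome stays at $\iota$ and violates $\gamma_2$. By~\eqref{eq:ne}, $\gamma_2$ also fails whenever agent $2$ moves to $v_0$ in the first step, however that agent continues. The strategy of agent $1$ therefore forces $\varphi$ from $v_0$.
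\end{proof}

\section{Related Work}\label{sec:related}

The \twoexp-completeness theorem is due to Gutierrez et al.~\cite{GMPRSW21}, following a conference paper on B\"uchi goals~\cite{GMPRW17}. We keep their product with parity automata. We also keep the description of an equilibrium as a path protected by punishments, which they adapted from Ummels and Wojtczak~\cite{UW11}. The proofs differ in how the punishments and the path are found. Our lower bound starts from two-player \LTL\ games rather than from equilibria of \LTL\ games. Its first move is a form of matching pennies, a standard device that~\cite{GMPRSW21} uses to encode~$\Phi$.

Mean-payoff parity games were introduced by Chatterjee, Henzinger and Jurdzi\'nski~\cite{CHJ05}, and the path with growing repetitions in Lemma~\ref{lem:graph} goes back to them. Simpler or faster solutions were given in~\cite{BMOU11,CD12,DJL18}, and a recent preprint gives a quasipolynomial algorithm~\cite{OAI26}. These treatments analyse the game priority by priority, combining attractors with strategies for mean-payoff or energy objectives. Recent work on \LTL\ with mean-payoff guarantees in concurrent games~\cite{Naj26} also relies on this theory.

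The closest sources for Proposition~\ref{prop:cycles} are the following. Induction by splitting the edges at a vertex is the method of Gimbert and Zielonka~\cite{GZ05} and Kopczy\'nski~\cite{Kop06}. Chatterjee and Doyen~\cite{CD12} use it to show that the opponent in an energy parity game needs no memory. They obtain finite memory for the other player by a separate induction on priorities. Le Roux~\cite{LR18} proves a general transfer of finite-memory winning strategies from one-player to two-player games, and our implication (iii)$\Rightarrow$(i) is a statement of that kind. The counter that resets and reports the largest priority seen comes from the separating automaton of Anand, Fijalkow, Goubault-Larrecq, Leroux and Ohlmann~\cite[Theorem~6]{AFGLO21}. Their algorithm takes positional determinacy from the theory of mean-payoff parity games. Here the counter and the edge induction are placed in one cycle of implications, so that input is not needed.

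Describing cycles by linear programs is due to Kosaraju and Sullivan~\cite{KS88}. The fact that connecting paths become negligible when cycles are repeated is familiar from multi-mean-payoff games~\cite{VCDHRR15}. Lemma~\ref{lem:lp} uses it to require $x_e\ge1$ on every edge, which settles connectivity and all the parity conditions together.

\section{Conclusion}\label{sec:conclusion}

Finite-state strict $\epsilon$ Nash equilibria of \Lex\ games can be analysed through the cycles of finite graphs. The infinite memory of a deviator is dealt with entirely by Lemma~\ref{lem:graph}(b), which concerns one player. The punishments then come from ordinary parity games, and the outcome from one linear program per component.

The proof is aimed at \twoexp-completeness. It does not recover the finer estimates that accompany the theorem in~\cite{GMPRSW21}, namely linear dependence on the largest weight and an \textsc{np} bound for goals given directly as parity conditions. It also uses strictness, in Proposition~\ref{prop:punish} and Lemma~\ref{lem:lp}, and we make no claim about non-strict equilibria.

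\end{document}
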